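\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath}

\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}\rule{6pt}{6pt}\bigskip}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\C}{{\cal C}}

\begin{document}

\title{The Capacity Threshold for Deterministic Codes\\ on the Binary Causal Deletion Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the binary channel in which an adversary may delete up to $pn$
of the $n$ bits sent, but must decide on each bit without seeing the
later ones. For deterministic encoders and vanishing average error
probability, we show that the capacity is positive if and only if
$p<\sqrt2-1$. Causality therefore does not move the threshold at all.
Codes below this value are due to Bukh, Guruswami, and H{\aa}stad, and
the best previous upper bound on the threshold was about $0.4605$. For
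each $p>\sqrt2-1$ we force an error probability that does not depend on
the rate. We can do so even if the adversary sees the transmission with
a delay of $\delta n$ bits, where $\delta>0$ depends on $p$ and the
rate. The proof balances two attacks, using a pair of bounds on longest
common subsequences.
\end{abstract}

\section{Introduction}

The last few years have settled a basic question about the adversarial
deletion channel, in which $n$ bits are sent and an adversary removes up
to $pn$ of them without marking their positions. Kash, Mitzenmacher,
Thaler, and Ullman \cite{KMTU} asked which values of $p$ allow codes of
positive rate. The answer is governed by the constant
$$t=\sqrt2-1\approx 0.4142 .$$
Bukh, Guruswami, and H{\aa}stad \cite{BGH} gave such codes for every
$p<t$. Guruswami, He, and Li \cite{GHL} proved that the threshold is
below $1/2$, and Hamai \cite{Hamai} recently proved that it equals $t$.

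These upper bounds give the adversary the whole codeword in advance. In
this paper the adversary is {\em causal}: it knows the codebook, but
whether it deletes the $i$th bit can depend only on the first $i$ bits.
More generally, it has {\em delay} $D$ if this decision depends only on
the first $i-D$ bits. A codebook is a set $\C$ of $n$-bit strings, with
rate $(\log_2|\C|)/n$. A uniformly random codeword is sent, and the
{\em error probability} against a given adversary is the probability
that the best decoder fails to recover it. The capacity is the supremum
of the rates at which this probability can be made to vanish against all
causal adversaries, along some sequence of lengths. Throughout, the
encoder is deterministic; we make no claims about encoders that use
private randomness.

For bit flips, causality does not change the threshold. Langberg, Jaggi,
and Dey \cite{LJD} showed that a causal adversary drives the capacity to
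zero once $p>1/4$, just as an omniscient one does. Kash et al.\ took
this as the model for an upper bound on deletions, and explained why its
proof does not carry over. The causal deletion channel itself was
introduced by Guruswami and Li \cite{GL}. They bounded its threshold by
$1/(3-2p_0)$, where $p_0$ is the omniscient threshold. With Hamai's
theorem, this places the causal threshold between $0.4142$ and $0.4605$.
They also showed that the threshold is $1$ if the adversary sees nothing
of the codeword, so what the adversary sees does matter.

Our main result is that the causal threshold is exactly $t$. For $p>t$,
every sufficiently long code of positive rate has error probability at
least $(p-t)/30$, even against an adversary with a small linear delay
(Theorem~\ref{thm:main}). Without delay, the error probability is
$\Omega(1/\log\frac{1}{p-t})$ (Theorem~\ref{thm:log}). The capacity is
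also zero at $p=t$.

The usual plan for a causal adversary is to wait until it knows enough
about the codeword, and then push the output toward a second codeword
\cite{BS,GL,LJD}. The difficulty is that by then only a few codewords
may agree with what was received. For bit flips a few suffice, by the
Plotkin bound. For deletions they do not, since any fixed number of
strings can be pairwise nearly $n/2$ deletions apart \cite{BM}. The
adversary can keep exponentially many candidates by deleting while it
waits, but this uses up its budget. We show that one of these options is
always affordable. A pool of large constant size can fail only if its
strings are biased over long stretches. Such biases take few bits to
describe, so an exponentially large pool contains strings that share
them, and those strings are unusually close. The saving pays for the
wait.

We write $L(X,Y)$ for the length of a longest common subsequence (LCS)
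of $X$ and $Y$. For strings of equal length, $d(X,Y)=|X|-L(X,Y)$ is the
number of deletions from each that makes them equal. In this notation,
\cite{BGH} gives for each $p<t$ an $R>0$ and infinitely many codebooks
of rate at least $R$ in which $d(X,Y)>pn$ for all distinct codewords.
These are decoded without error against any adversary, so only the upper
bound concerns us. Hamai's theorem \cite[Theorem 1]{Hamai} says that a
codebook in which $d(X,Y)>tn$ for all distinct codewords has size
$2^{o(n)}$. We use it as a black box only in the next section.

\section{A Simple Bound: Pairing Codewords}
\label{sec:simple}

Call two codewords {\em confused} if the adversary turns them into the
same string. A decoder is correct on at most one of them. All of our
adversaries are deterministic, and they stop deleting after
$\lfloor pn\rfloor$ deletions. We therefore need to check the budget
only on the codewords that we claim are confused.

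We begin with a baseline that shows the two kinds of attack. It is a
small refinement of the argument of Guruswami and Li \cite{GL}.

\begin{theorem}
\label{thm:simple}
Let $(2+\sqrt2)/8<p<1/2$ and $R>0$. For sufficiently large $n$, every
codebook of rate at least $R$ has error probability at least $1/17$
against some causal adversary.
\end{theorem}
\begin{proof}
Split each codeword into a head of $T=\lceil(1-2p)n\rceil$ bits and a
tail. Group the codewords by their head and by the majority bit of their
tail, breaking ties arbitrarily.

Suppose that at least half of $\C$ lies in groups of size at least two.
Then at least a quarter lies in such groups with the same majority bit
$e$. The adversary passes the head, and from the tail passes only the
first $\lceil(n-T)/2\rceil$ copies of $e$. This takes at most $pn$
deletions and gives error probability at least $1/8$.

Otherwise, there are at least $|\C|/8$ codewords that are alone in their
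groups, have the same majority bit in their tails, and have the same
majority bit $e$ in their heads. Their heads are distinct. Greedily pair
off those whose tails have distance at most $t(n-T)$. By Hamai's theorem
only $2^{o(n)}$ are left over. From the head, the adversary passes only
the first $\lceil T/2\rceil$ copies of $e$. If the head is that of a
paired codeword, it then passes a fixed LCS of the two tails in the
pair. This takes at most $T/2+t(n-T)$ deletions, which is at most $pn$
for large $n$ because $p>1/(4-4t)=(2+\sqrt2)/8$. The error probability
is at least $1/16-o(1)$.
\end{proof}

This bounds the threshold by about $0.4268$. Both attacks are wasteful,
as the first ignores the structure of the tails and the second assumes
the worst about them. To do better we need to know that the tails cannot
be bad for both attacks at once.

\section{Two Bounds on Longest Common Subsequences}
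\label{sec:lcs}

In this section we write bits as $\pm1$, and $\Delta(w)$ is the sum of
the bits of $w$. A substring is a block of consecutive bits. We measure
the imbalance of $w$ at scale $M\ge0$ by
$$V_M(w)=\max\sum_k\bigl(|\Delta(w_k)|-M\bigr),$$
where the maximum is over collections, possibly empty, of disjoint
substrings $w_k$ of $w$. We have $V_0(w)=|w|$, and $V_M(w)$ is convex
and nonincreasing in $M$. Cutting a substring in two lowers its
contribution by at most $M$, so
\begin{equation}
\label{eq:add}
0\le V_M(uv)-V_M(u)-V_M(v)\le M .
\end{equation}

For an integer $M\ge1$, consider a walk on $\{0,\ldots,M\}$ that starts
anywhere and uses the bits of $w$ as its steps. When a step would leave
the range, the walk stays in place, and we call that bit a {\em stall}.
Then
\begin{equation}
\label{eq:stall}
V_M(w)\le\mbox{number of stalls}\le V_M(w)+M .
\end{equation}
For the first inequality, a substring $w_k$ contains at least
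$|\Delta(w_k)|-M$ stalls. For the second, divide the sequence of stalls
into maximal groups at the same end of the range, and cut $w$ after each
group. On the first resulting substring, $|\Delta|$ is at least the size
of its group. On the substring of each later group the walk goes from
one end to the other, so $|\Delta|$ is the size of the group plus $M$.

The next theorem is Hamai's main estimate \cite[Sections 2--4]{Hamai},
restated in terms of $V_M$. We include a version of his proof for
completeness.

\begin{theorem}
\label{thm:hamai}
Let $r\ge2$, $h$, and $M$ be positive integers with $M\le h/r^2$. Let
$X$ and $Y$ each consist of $r^2$ blocks of length $h$. Suppose that for
some $\sigma$, every block $w$ of either string satisfies
$$|V_M(w)-th|\le h/r^2\qquad\mbox{and}\qquad|\Delta(w)-\sigma h|\le h/r^2.$$
Then $d(X,Y)\le(t+O(1/r))\,r^2h$, where the implied constant is
absolute.
\end{theorem}
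\begin{proof}
Let $[z]$ be the point of $\{0,\ldots,M\}$ nearest to $z$. We run one
walk forward on $X$ and another backward on $Y$:
$$s_0=0,\quad s_i=[s_{i-1}+x_i],\qquad\qquad
u_{r^2h}=0,\quad u_{j-1}=[u_j-y_j].$$
By (\ref{eq:stall}), every block contains $th+O(h/r^2)$ stalls. Let
$P_i$ and $Q_j$ count the stalls among the first $i$ bits of $X$ and the
first $j$ bits of $Y$. Then $P_i=ti+O(h)$ and $Q_j=tj+O(h)$. For
$e=\pm1$ put
$$F_e(i,j)=(i+P_i+es_i)-(j+Q_j+eu_j),\qquad F=\max(F_{+1},F_{-1}).$$
Each of the two terms in parentheses grows by $0$ or $2$ when a bit is
read, and it grows by $2$ when that bit is $e$. Hence $F$ has constant
parity, is nondecreasing in $i$, and is nonincreasing in $j$.

Mark the pair $(i,j)$ if $x_i$ and $y_j$ have a common value $e$, and
both $e(s_{i-1}-u_{j-1})\ge0$ and $e(s_i-u_j)\ge0$. In this case $F=F_e$
at $(i-1,j-1)$ and at $(i,j)$. So $F$ has the same value $c$ at these
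two points, and $F(i,j-1)\ge c+2$. We call $c$ the value of the mark.

The marks of any one value form a common subsequence. If not, there are
distinct marks $(i,j)$ and $(i',j')$ of value $c$ with $i\le i'$ and
$j\ge j'$. If $i<i'$, then $c=F(i'-1,j'-1)\ge F(i,j-1)\ge c+2$. If
$i=i'$, then $c=F(i,j')\ge F(i,j-1)\ge c+2$. Both are impossible.

Now count the marks between one block $w$ of $X$ and one block $w'$ of
$Y$. The number of pairs of equal bits is
$(h^2+\Delta(w)\Delta(w'))/2\ge(1/2-O(r^{-2}))h^2$. Such a pair is
marked whenever one of its bits is a stall, since that walk is then at
the appropriate end of the range. Otherwise, read from left to right,
the two walks cross edges $\{k-1,k\}$ and $\{k'-1,k'\}$ in direction
$e$, and the pair is unmarked only if $e(k-k')<0$. For given $k$ and
$k'$ this holds for at most one $e$. Let $n_k$ be the larger of the
numbers of upward and downward crossings of $\{k-1,k\}$ within $w$, and
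define $n'_{k'}$ in the same way for $w'$. At most
$(\sum n_k)(\sum n'_{k'})$ pairs of equal bits are unmarked. Upward and
downward crossings of an edge alternate, so each of these sums is at
most $(1-t+O(r^{-2}))h/2$. The number of marks is thus at least
$$\left(\frac12-\frac{(1-t)^2}{4}-O(r^{-2})\right)h^2=(t-O(r^{-2}))h^2 .$$

Use only the $2r^3-r$ pairs of blocks whose indices differ by at most
$r$. On these $|F|\le(1+t)rh+O(h)$, so by parity their marks take at
most $(1+t)rh+O(h)$ values. The most common value gives
$$L(X,Y)\ge\frac{(2r^3-r)(t-O(r^{-2}))h^2}{(1+t)rh+O(h)}
=\left(\frac{2t}{1+t}-O(1/r)\right)r^2h,$$
and $2t/(1+t)=1-t$.
\end{proof}

Following \cite{GHL,Hamai}, we now attach records to strings so that
strings with equal records are close. The new feature is that we keep
two records. The {\em outline} takes boundedly many values, so it can be
matched in a pool of constant size. The {\em detail} can be matched in
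any pool of positive rate. We obtain a distance bound for each, and what
matters is the relation between the two bounds.

\begin{theorem}
\label{thm:two}
For all $\epsilon,\rho>0$ there is an $N$ such that the following holds
for all sufficiently large $m$. Each $m$-bit string can be assigned one
of at most $N$ outlines and one of at most $2^{\rho m}$ details, and
each outline can be assigned numbers $a\ge b\ge0$ with
\begin{equation}
\label{eq:balance}
(1-t)\,a+t\,b\le t+\epsilon ,
\end{equation}
so that any two strings $X,Y$ with that outline satisfy $d(X,Y)\le am$,
and satisfy $d(X,Y)\le bm$ if they also have the same detail.
\end{theorem}
\begin{proof}
Let $r$ be a large integer depending on $\epsilon$, and choose an
integer $\ell$ with $\log_2(\ell+1)<\rho\ell$. Set
$$D=2r^2,\qquad M^*=2D\ell,\qquad \Lambda=8r^7(M^*+1).$$
Ignore fewer than $r^{2\Lambda}$ bits at the end of the string, so that
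its length is divisible by $r^{2\Lambda}$. For $0\le\nu\le\Lambda$, cut
it into $r^{2\nu}$ equal {\em windows} of depth $\nu$. Each window of
depth less than $\Lambda$ then has $r^2$ children.

For a window $v$, let $\hat v$ be $v$ with each bit repeated $D$ times,
and let $\theta_M(v)=V_M(\hat v)/|\hat v|$. The {\em statistics} of $v$
are the $M^*+1$ numbers $\theta_1(v),\ldots,\theta_{M^*}(v)$ and
$\Delta(v)/|v|$. Call $v$ {\em regular} if each statistic of each child
is within $1/D$ of the same statistic of $v$.

At some depth $\nu<\Lambda$, at most a $1/r$ fraction of the windows are
irregular. This follows from the usual mean square argument (see
\cite{APP}). Let $E_\nu\in[0,M^*+1]$ be the sum of the squared
statistics, averaged over the windows of depth $\nu$. By (\ref{eq:add}),
each statistic of a window is the average of those of its children, up
to $o(1)$ as $m\to\infty$. For an irregular window, some statistic has
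variance at least $1/(r^2D^2)-o(1)$ among the children. If the claim
failed, we would have $E_{\nu+1}-E_\nu\ge1/(4r^7)-o(1)$ for every
$\nu<\Lambda$, and hence $E_\Lambda\ge2(M^*+1)-o(1)$, which is
impossible.

Fix the first such depth. Call a regular window $v$ of this depth
{\em coarse} if $\theta_{M^*}(v)>t$, and {\em fine} otherwise. Taking
the groups of $D$ repeated bits as substrings shows that
$\theta_0(v)-\theta_1(v)\le1/D$. By convexity, $\theta_M(v)$ drops by at
most $1/D$ at every step. So a fine window has an integer scale $M$ with
$1\le M\le M^*$ and $|\theta_M(v)-t|\le1/D$.

The outline lists the depth and says which windows are irregular,
coarse, and fine. For each coarse window it gives a majority bit. For
each fine window it gives the least scale as above, and $\Delta(v)/|v|$
rounded to a multiple of $1/D$. The number of outlines is bounded in
terms of $r$ and $\ell$. For the detail, cut each window into cells of
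length $\ell$, the last possibly shorter, and list the number of $+1$'s
in each cell. There are at most $(\ell+1)^{m/\ell+O(1)}\le2^{\rho m}$
details.

Let $v$ and $v'$ be corresponding windows of two strings with the same
outline. If they are fine, Theorem~\ref{thm:hamai} applies to $\hat v$
and $\hat v'$, with the children as blocks. Keeping every $D$th match of
a common subsequence shows that $L(v,v')\ge L(\hat v,\hat v')/D$, so
$$d(v,v')\le(t+O(1/r))|v|.$$
If they are coarse, their common majority bit gives $d(v,v')\le|v|/2$.

Suppose that they are coarse and that the details also agree. Any
substring of $\hat v$ consists of whole expanded cells together with at
most $2D\ell=M^*$ other bits. Therefore
$$D\sum_{\mathrm{cells}\ w\ \mathrm{of}\ v}|\Delta(w)|\ \ge\ V_{M^*}(\hat v)\ >\ tD|v| .$$
Corresponding cells of $v$ and $v'$ have the same numbers of each bit.
Matching the majority bit in every cell gives a common subsequence of
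length at least $(1+t)|v|/2$, so $d(v,v')\le(1-t)|v|/2$.

Let $\omega$ be the fraction of windows that are coarse. We add these
bounds over the windows, deleting the irregular windows and the ignored
bits. For $r$ and $m$ large enough, the two claims about distance hold
with
$$a=(1-\omega)t+\frac{\omega}{2}+\epsilon,\qquad
b=(1-\omega)t+\frac{\omega(1-t)}{2}+\epsilon .$$
Finally, (\ref{eq:balance}) holds because
$(1-t)\cdot\frac12+t\cdot\frac{1-t}{2}=\frac{1-t^2}{2}=t$.
\end{proof}

We cannot insist that $a$ be close to $t$, because of the examples in
\cite{BM}. Inequality (\ref{eq:balance}) says that any excess of $a$
over $t$ is repaid in $b$. Its weights are exactly the ones we need.
Suppose the adversary waits for $T$ bits, and either passes all of them
and pays $a$ per remaining bit, or deletes all of them and pays $b$ per
remaining bit. With weights $1-t$ and $t$, the average cost is $tT$ for
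the wait and at most $(t+\epsilon)(n-T)$ for the rest.

\section{Using Both Bounds}
\label{sec:attack}

It remains to choose when to stop waiting. The adversary may learn the
codeword gradually, so there need not be a moment when it knows the
codeword and has only just had a large pool. We instead find a moment
when the number of candidates has just fallen to some constant from a
much larger number. We then pair whole sets of candidates that will
branch in the same way in the future.

\begin{theorem}
\label{thm:main}
Let $t<p<1$ and $R>0$. There is a $\delta>0$ such that, for sufficiently
large $n$, every codebook of rate at least $R$ has error probability at
least $(p-t)/30$ against some adversary with delay
$\lfloor\delta n\rfloor$ that deletes at most $pn$ bits.
\end{theorem}
\begin{proof}
Let $\epsilon=(p-t)/3$ and $J=\lceil1/\epsilon\rceil$, and set
checkpoints $T_j=\lfloor jn/J\rfloor$ for $0\le j\le J$. For a positive
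integer $K$, let $N(K)$ be the bound on the number of outlines in
Theorem~\ref{thm:two} with parameters $\epsilon$ and $\rho=R/(2K)$, and
let
$$\Phi(K)=K\,(3K/\epsilon)^{K^2}N(K)^{3K^2/\epsilon}.$$
Define $K_J=1$ and $K_{j-1}=\lceil20JK_j\Phi(K_j)\rceil$, and let
$\delta=\epsilon/(3K_0)$. None of these constants depends on $n$.

\medskip\noindent{\em Bundles.}
The {\em level} of a codeword is the least $j$ such that at most $K_j$
codewords begin with its first $T_j$ bits. It is at most $J$, and for
large $n$ it is at least $1$. Fix a level $j$ that contains at least
$|\C|/J$ codewords, and write $K=K_j$. A {\em bundle} is the set of all
codewords that agree with some codeword of level $j$ on the first $T_j$
bits. The bundles partition the codewords of level $j$, and each has at
most $K$ members.

Let $m=\lfloor\epsilon n/(2K)\rfloor$, which is at least the delay. Cut
the last $n-T_j$ positions into full {\em pieces} of length $m$,
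followed by one shorter piece, possibly empty. There are at most
$3K/\epsilon$ pieces. Give each full piece of each codeword its outline
and detail, with $\rho=R/(2K)$. List the members of a bundle in
lexicographic order as $X^1,\ldots,X^s$. The {\em shape} of the bundle
consists of the number $s$, the index of the first piece in which $X^k$
and $X^{k'}$ differ for each $k\ne k'$, and the outline of every full
piece of every $X^k$. There are at most $\Phi(K)$ shapes.

A piece is {\em branching} for a bundle if two members first differ
there. Each branching piece refines the partition of the bundle by
prefixes, so there are at most $K-1$ of them. A piece is {\em dead} if
it is first, is last, is branching, or directly follows a branching
piece. The other pieces are {\em live}. Which pieces are dead depends
only on the shape, and they contain at most $2Km\le\epsilon n$
positions.

\medskip\noindent{\em Steering.}
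Suppose we have paired two bundles $\{X^1,\ldots,X^s\}$ and
$\{Y^1,\ldots,Y^s\}$ of the same shape. When $X^k$ or $Y^k$ is sent, the
adversary {\em steers} the last $n-T_j$ bits as follows. It deletes the
dead pieces. In each live piece it passes a fixed LCS of that piece of
$X^k$ and that piece of $Y^k$, say the lexicographically first. The
result is the same for $X^k$ and $Y^k$.

We check that this is possible with delay $m$. The first piece is always
deleted. After it, the adversary has seen the first $T_j$ bits, so it
knows the bundle, the partner bundle, and which pieces are dead. At the
start of a live piece, it has seen everything before the preceding
piece. It may not know $k$. However, neither the live piece nor the
preceding one is branching, so all indices consistent with what it has
seen give the same content for the live piece. The shapes are equal, so
these indices also give the same content in the partner bundle. The
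adversary thus knows both strings whose LCS it needs.

For a codeword $X$ of level $j$, let
$$A(X)=\epsilon n+m\sum a,\qquad B(X)=\epsilon n+m\sum b,$$
where the sums run over the outlines of the live pieces of $X$. These
quantities are the same for $X^k$ and $Y^k$. By Theorem~\ref{thm:two},
steering $X$ takes at most $A(X)$ deletions. It takes at most $B(X)$ if
the two bundles also agree in the detail of every full piece of every
member. Moreover $B(X)\le A(X)$, and
\begin{equation}
\label{eq:AB}
(1-t)A(X)+tB(X)\le t(n-T_j)+2\epsilon n .
\end{equation}

\medskip\noindent{\em The late attack.}
Pair off as many bundles as possible, pairing only those that have the
same shape and the same first $T_{j-1}$ bits. The adversary passes the
first $T_{j-1}$ bits, deletes the next $T_j-T_{j-1}$, and then steers if
the codeword is in a paired bundle. A codeword $X$ in a paired bundle is
confused with its counterpart provided that
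\begin{equation}
\label{eq:late}
T_j-T_{j-1}+A(X)\le pn .
\end{equation}
The first $T_{j-1}$ bits of a codeword of level $j$ are shared by more
than $K_{j-1}$ codewords, so at most $|\C|/K_{j-1}$ such prefixes occur.
At most one bundle is unpaired for each prefix and shape. The unpaired
bundles therefore contain at most $K\Phi(K)|\C|/K_{j-1}\le|\C|/(20J)$
codewords.

\medskip\noindent{\em The early attack.}
This time pair only bundles that have the same shape and agree in all
their details. The adversary deletes the first $T_j$ bits, and then
steers if the codeword is in a paired bundle. A codeword $X$ in a paired
bundle is confused with its counterpart provided that
\begin{equation}
\label{eq:early}
T_j+B(X)\le pn .
\end{equation}
For each shape there are at most $2^{\rho Kn}=2^{Rn/2}$ possible lists
of details. The unpaired bundles therefore contain at most
$K\Phi(K)2^{Rn/2}$ codewords, which is at most $|\C|/(20J)$ for large
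$n$.

\medskip\noindent{\em Choosing the attack.}
Average the left sides of (\ref{eq:late}) and (\ref{eq:early}) with
weights $1-t$ and $t$. By (\ref{eq:AB}), the result is at most
$$(1-t)(\epsilon n+1)+tT_j+t(n-T_j)+2\epsilon n\le pn$$
for large $n$. So every codeword of level $j$ satisfies (\ref{eq:late})
or (\ref{eq:early}), and one of the two holds for at least $|\C|/(2J)$
codewords. The corresponding attack confuses at least
$|\C|/(2J)-|\C|/(20J)$ codewords in disjoint pairs. Since
$J\le2/\epsilon$, the error probability is at least
$9/(40J)\ge\epsilon/10=(p-t)/30$.
\end{proof}

An adversary with delay is in particular causal. Together with the codes
of \cite{BGH}, this shows that the causal threshold is $\sqrt2-1$, and
that it stays there for any delay that is $o(n)$.

The usual shortening argument also covers the threshold itself. Let
$0<p\le t$ and $1-p/t<R\le1$, and choose $\alpha$ with
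$1-p/t<\alpha<R$. Classify the codewords of a codebook of rate at least
$R$ by their first $\lfloor\alpha n\rfloor$ bits. All but a vanishing
fraction lie in classes of size at least $2^{(R-\alpha)n/2}$. The
adversary passes these bits and applies Theorem~\ref{thm:main} to the
remaining bits of the class, of which it may delete a fraction about
$p/(1-\alpha)>t$. The error probability stays bounded away from zero.
Hence the capacity is at most $1-p/t$, and it is zero at $p=t$.

Without delay, the early attack can hide the prefix at half the price,
as in Theorem~\ref{thm:simple}. We can spend the saving on using fewer
checkpoints.

\begin{theorem}
\label{thm:log}
Let $t<p<1$ and $R>0$. For sufficiently large $n$, every codebook of
rate at least $R$ has error probability at least
$$\frac{1}{16\log_2\bigl(6/(p-t)\bigr)}$$
against some causal adversary that deletes at most $pn$ bits.
\end{theorem}
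\begin{proof}
Again let $\epsilon=(p-t)/3$. Let $J$ be the least integer with
$0.7^{J-1}\le\epsilon$, so that $J\le2\log_2(2/\epsilon)$. Take $T_0=0$
and $T_j=\lfloor0.7^{J-j}n\rfloor$ for $1\le j\le J$. The previous proof
used the value of $J$ and the spacing of the checkpoints only in
choosing the attack, so we keep its bundles, its steering, and its late
attack.

We replace the early attack by two attacks, one for each bit $e$. Each
pairs, by shape and details, the bundles whose first $T_j$ bits include
at least $\lceil T_j/2\rceil$ copies of $e$. From those bits the
adversary passes only the first $\lceil T_j/2\rceil$ copies of $e$, and
it then steers. Condition (\ref{eq:early}) becomes $T_j/2+B(X)\le pn$,
and every bundle is eligible for at least one of the two attacks.

Since $B(X)\le A(X)$ and $t<1/2$, the bound in (\ref{eq:AB}) also holds
for $(A(X)+B(X))/2$. The average of the costs of the late and early
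attacks is therefore at most
$$\frac{T_j-T_{j-1}}{2}+\frac{T_j}{4}+t(n-T_j)+2\epsilon n .$$
The first two terms sum to at most $\epsilon n$ if $j=1$, and to at most
$0.4T_j+1\le tT_j+\epsilon n$ otherwise. So the average is at most $pn$,
and one of the three attacks is within budget for at least $|\C|/(3J)$
eligible codewords. At most $|\C|/(20J)$ of these are unpaired, which
leaves an error probability of at least $17/(120J)\ge1/(8J)$.
\end{proof}

\section{Conclusion}

We have shown that deterministic binary codes have positive capacity
against a causal adversary exactly when it deletes less than a
$\sqrt2-1$ fraction of the bits. As with bit flips, the threshold is the
same as if the adversary saw the whole codeword.

Several questions remain. Our lower bounds on the error probability tend
to zero as $p$ decreases to $\sqrt2-1$. Can they be replaced by an
absolute constant? How does the threshold rise from $\sqrt2-1$ to $1$ as
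the delay grows from $o(n)$ to $n$? Do the causal and omniscient
thresholds also agree over larger alphabets? Our argument does not
reduce one threshold to the other in general, since it relies on the
particular constants in Theorem~\ref{thm:two}.

The main open case is that of encoders with private randomness. The late
attack works because the decoder must recover everything that
distinguishes one codeword from another, including the last bits that
the adversary learns. A randomized encoder can keep adding fresh bits
that the decoder does not need, so the adversary may never be able to
look ahead. We do not know the exact threshold in that setting.

\end{document}
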